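\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate, hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RD}{\mathbb{R}^{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hi}{\widehat{\iota}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\title{Diffusion Maps for Manifolds with High-Dimensional Symmetry Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We ask whether invariance under a compact Lie group $K$ removes the curse of dimensionality from manifold learning. Known rates replace the dimension $d$ of the manifold by the dimension $q$ of its orbit space, but their constants depend on $d$ in an uncontrolled way. We renormalize the $K$-invariant graph Laplacian and prove that its eigenvalues and heat operator approximate those of the Laplace-Beltrami operator with universal constants, for arbitrary $K$ and arbitrary stabilizers. For fixed $q$, if the sampling density on the orbit space is bounded below, then $d^{q/2}$ samples suffice up to logarithmic factors. For $q\geq 3$ no estimator has a smaller exponent, while the usual normalization needs about $d^{q}$ samples or more. Without a lower bound on the density, eigenvalues can require exponentially many samples, but polynomially many still recover the heat flow of bounded Lipschitz functions. Finally, if learning with errors is hard, then no polynomial-time algorithm attains such spectral guarantees, even for a torus acting freely with $q=1$.
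\end{abstract}

\section{Introduction}
Diffusion maps \cite{CL} describe a data set $\{x_1,\dots,x_N\}\subseteq\RD$, sampled from a manifold $\M$ of dimension $d$, through a random walk on the data. The walk is built from the affinities
\[ W_{ij}=\exp\left(-\|x_i-x_j\|^2/\varepsilon\right), \]
and its generator, a graph Laplacian, serves as a proxy for the Laplace-Beltrami operator $\Delta_\M$. The convergence of its spectrum \cite{BIK,GGHS,CG,GLV} and of its semigroup \cite{CW} is well studied. These guarantees need the data to fill out $\M$, so they require a sample size at least exponential in $d$.

Symmetry offers a way out. If $\M$ is invariant under a compact Lie group $K$, every observation reveals an entire orbit. Extending the steerable graph Laplacian of Landa and Shkolnisky \cite{LS}, Hoyos and Kileel \cite{HK} and Rosen et al.\ \cite{RHCKS} constructed a graph Laplacian $L_N$ on the union of the sampled orbits. They proved pointwise convergence with $q=d-\dim(K)$ in place of $d$ in the variance term. Vigder et al.\ \cite{V} recently obtained the same rate for other invariant kernels. These results fix $\M$ and $K$ and let $N$ grow. They do not say how many samples are needed when the group is large, which is when the promised gain is greatest, since an exponential in $d$ could remain in the constants. In addition, \cite{HK} points out that the cost of computing the operator may grow quickly with the irreducible representations of $K$. So does symmetry remove the curse of dimensionality?

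We show that it does so for the number of samples and, under a standard hardness assumption, that it does not for the running time. In Section~\ref{sec:laplacian} we change the normalization of the operator of \cite{HK}, keeping its block structure. Our main result, Theorem~\ref{thm:main}, compares the resulting operator with $\Delta_\M$ in all irreducible representations at once. Its constants are universal, the ambient dimension does not appear, and the reach is the only measure of smoothness that enters. Corollary~\ref{cor:main} deduces that about $d^{q/2}$ samples suffice when no part of the orbit space is undersampled. Theorem~\ref{thm:lower} shows that this exponent is optimal for $q\geq3$, and Theorem~\ref{thm:classical} shows that $L_N$ misses it by at least a factor of two, whatever the bandwidth. Theorem~\ref{thm:lwe} gives the computational lower bound. It holds for tori, whose irreducible representations are all one-dimensional.

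To our knowledge, no earlier work determines how the sample complexity of this problem depends on the dimension of the group. Tahmasebi and Jegelka \cite{TJ} found the asymptotic gain from invariance for regression on a known manifold. Burago, Ivanov and Kurylev \cite{BIK2} and Divol \cite{D} proved spectral stability on metric measure spaces at a fixed bandwidth. We take from them the use of approximate couplings and of the smallest mass of a ball. Their constants depend on a doubling constant, which for $\M$ is exponential in $d$. Our kernel is an instance of the bistochastic construction of Coifman and Hirn \cite{CH}, and its random walk is the proximal sampler \cite{LST} for the augmented empirical measure. The relation between this walk and Poincar\'e inequalities was developed for log-concave measures in \cite{KP,KO}. On the computational side, Kiani et al.\ \cite{Ki} proved statistical query lower bounds for invariant networks, and Soleymani et al.\ \cite{So} asked about trade-offs between samples and time in estimation under invariances. The link between torus orbits and lattice problems is due to B\"urgisser et al.\ \cite{B}.

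\section{Setting}\label{sec:setting}
Throughout, $\M\subseteq\RD$ is a smooth closed submanifold of dimension $d\geq1$, not necessarily connected, and $\mu$ is its normalized volume measure. We write $\Delta_\M=-\operatorname{div}\nabla$ and $Q(f)=\int\|\nabla f\|^2d\mu$. A compact Lie group $K$ acts on $\RD$ by linear isometries which preserve $\M$. Nothing is assumed about stabilizers, and $K$ may be finite. The points $x_1,\dots,x_N$ are independent with law $\mu$.

We choose the unit of length so that $\M$ has reach at least $1$. By \cite[Theorem 4.18]{F}, this means that
\begin{equation}\label{eq:reach}
\operatorname{dist}(x'-x,T_x\M)\leq\tfrac12\|x'-x\|^2\qquad\text{for all }x,x'\in\M .
\end{equation}
We use the following standard consequences \cite{NSW,A}. The second fundamental form satisfies $\|\mathrm{II}(v,v)\|\leq\|v\|^2$, so the sectional curvatures lie in $[-2,1]$. The injectivity radius is at least $\pi$, so geodesic balls of radius at most $1$ are convex. Points at Euclidean distance $a\leq1/2$ are at geodesic distance at most $2a$. Lastly, for each $x\in\M$, a neighborhood of $x$ in $\M$ containing $\M\cap B(x,1/8)$ is a graph
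\begin{equation}\label{eq:graph}
\{x+u+F(u): u\in T_x\M,\ \|u\|\leq1/4\},\qquad \|DF\|\leq1,\quad\|D^2F\|\leq C,
\end{equation}
where $F$ takes values in the normal space at $x$. Unless we say otherwise, $c$ and $C$ denote positive universal constants which may change from line to line.

Let $R\geq1$ bound the Euclidean diameter of $\M$, and let $H\geq0$ be such that $\M$ is covered by at most $e^H$ balls of radius $1/8$ centered on $\M$. The size of the orbit space is measured with the tubes
\[ \mathcal{T}(x,r)=\Big\{x'\in\M:\min_{\kappa\in K}\|x'-\kappa\cdot x\|\leq r\Big\},\qquad x\in\M . \]
We let $\mathcal{N}(r)$ be the least number of such tubes that cover $\M$, and we put $m(r)=\inf_{x\in\M}\mu(\mathcal{T}(x,r))$.

To state growth rates in $d$, let $\mathfrak{M}(d,q,A)$ be the class of all pairs $(\M,K)$ as above, in any ambient dimension, for which
\[ R\leq d^A,\qquad H\leq Ad\log d,\qquad \mathcal{N}(r)\leq Ar^{-q}\quad(0<r\leq1). \]
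We call a member \textit{balanced} if in addition $m(r)\geq r^q/A$ for $0<r\leq1$. For example, $S^q\times(S^1)^{d-q}$ with its torus action is balanced, with $A$ depending only on $q$.

\section{The denoising graph Laplacian and its spectrum}\label{sec:laplacian}
As in \cite{HK}, the vertex set is $\Gamma=\{1,\dots,N\}\times K$, and the vertex $(i,\kappa)$ is located at $\kappa\cdot x_i$. Let $\nu$ be the product of the uniform and Haar probability measures, and let $\mathcal{H}=\mathcal{L}^2(\Gamma,\nu)$. The operator $L_N=I-D^{-1}W$ of \cite{HK} is obtained by dividing the affinities
\[ W_{ij}(\kappa,\kappa')=\exp\left(-\|\kappa\cdot x_i-\kappa'\cdot x_j\|^2/\varepsilon\right) \]
by the degrees $D_{ii}=\sum_j\int_KW_{ij}(\mathrm{Id},\kappa)d\kappa$. Its random walk has a stationary law proportional to the degrees. In high dimension the degrees are very sensitive to curvature. On the unit sphere $S^d$, for instance, the kernel integrates to $(\pi\varepsilon)^{d/2}(1-d(d-2)\varepsilon/16+\cdots)$. We therefore use a walk whose stationary law is exactly $\nu$.

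Fix $s>0$. Let $Z$ be a standard Gaussian vector in $\RD$, and let $\gamma$ be the density of $\sqrt sZ$. Draw a vertex $\Xi\sim\nu$ independently of $Z$, call its location $\hX$, and set $Y=\hX+\sqrt sZ$. The density of $Y$ is the $K$-invariant function
\[ \hp(y)=\frac1N\sum_{j=1}^N\int_K\gamma(y-\kappa\cdot x_j)d\kappa . \]
One step of the walk adds noise to the current location and then draws a new vertex from the conditional law of $\Xi$ given the noisy point. Its transition operator is
\[ Pg(i,\kappa)=\frac1N\sum_{j=1}^N\int_KP_{ij}(\kappa,\kappa')g(j,\kappa')d\kappa',\qquad P_{ij}(\kappa,\kappa')=\int_{\RD}\frac{\gamma(y-\kappa\cdot x_i)\gamma(y-\kappa'\cdot x_j)}{\hp(y)}dy. \]
We define the \textit{denoising graph Laplacian} by $L_s=(I-P)/s$, and we write $\hQ(g)=\langle g,L_sg\rangle$. Completing the square shows that, for $\varepsilon=4s$,
\[ P_{ij}(\kappa,\kappa')=\frac{W_{ij}(\kappa,\kappa')}{(\pi\varepsilon)^{\mathcal{D}/2}}\ \E\left[\hp\left(\frac{\kappa\cdot x_i+\kappa'\cdot x_j}{2}+\sqrt{s/2}\,Z\right)^{-1}\right]. \]
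Thus each edge is normalized by a density estimate near its midpoint.

A function $g\in\mathcal{H}$ is carried to $\RD$ by the formulas
\[ u_g(y)=\E[g(\Xi)\mid Y=y],\qquad Jg(x)=(u_g*\gamma)(x), \]
which involve only the data. Restricting $Jg$ to $\M$ gives an operator $J\colon\mathcal{H}\to\mathcal{L}^2(\mu)$.

\begin{lemma}\label{lem:form}
The operator $P$ is a self-adjoint Markov operator, and $P_{ij}(\kappa,\kappa')=P_{ij}(\mathrm{Id},\kappa^{-1}\kappa')$. For real $g\in\mathcal{H}$,
\[ s\hQ(g)=\E\Var(g(\Xi)\mid Y),\qquad \nabla u_g(y)=\frac1s\operatorname{Cov}(g(\Xi),\hX\mid Y=y),\qquad\nabla Jg=(\nabla u_g)*\gamma . \]
\end{lemma}
\begin{proof}
We have $Pg(\Xi)=\E[u_g(Y)\mid\Xi]$. Hence $P$ is Markov and $\langle g',Pg\rangle=\E[u_{g'}(Y)u_g(Y)]$, which gives self-adjointness and the first identity. The invariance of the kernel follows from that of $\gamma$ and $\hp$. Given $Y=y$, the law of $\Xi$ has $\nu$-density proportional to $\exp(\langle y,\hX\rangle/s-\|\hX\|^2/2s)$, and differentiating in $y$ gives the second identity. Since $\hX$ is bounded, $u_g$ and its derivatives grow at most exponentially, which justifies the third.
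\end{proof}

The block diagonalization of \cite{HK} now carries over. Let $U_\ell$ be an irreducible unitary representation of $K$ on $E_\ell$, with $\ell=0$ denoting the trivial one. Let $\widehat P^{(\ell)}$ be the Hermitian matrix with blocks $\int_KP_{ij}(\mathrm{Id},\kappa)U_\ell(\kappa)d\kappa$. On functions of the form $(i,\kappa)\mapsto[U_\ell(\kappa)v_i]_a$ with $v_i\in E_\ell$, the operator $L_s$ acts by applying $s^{-1}(I-N^{-1}\widehat P^{(\ell)})$ to $(v_1,\dots,v_N)$. These functions span an isotypic component of $\mathcal{H}$. We denote the eigenvalues of $L_s$ on this component by $\hl_{\ell,0}\leq\hl_{\ell,1}\leq\cdots$, and those of $\Delta_\M$ on the component of $\mathcal{L}^2(\mu)$ of the same type by $\lambda_{\ell,0}\leq\lambda_{\ell,1}\leq\cdots$. Both lists count multiplicity, and a finite list is continued by $+\infty$.

\section{Convergence of the denoising graph Laplacian to the Laplace-Beltrami operator}\label{sec:convergence}
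In the next theorem, $\delta$ is the accuracy, $T$ is a time horizon, $\alpha$ is the failure probability and $b$ is a logarithmic factor.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $\delta,s\in(0,c]$, $T\geq1$, $\alpha\in(0,1)$ and $b\geq C\log(TR/s)$. Assume that
\begin{equation}\label{eq:bandwidth}
s\left(d\log(1/s)+H+b\right)\leq c\delta^2,\qquad\text{and put}\qquad r=\frac{\delta}{40}\sqrt{\frac sb}.
\end{equation}
\begin{enumerate}[(a)]
\item Suppose that $b\geq C\log(1/m(r))$ and $N\geq\frac{3}{\delta^2m(r)}\log\frac{2}{\alpha\, m(r)}$. Then with probability at least $1-\alpha$, for all $t\in[s/\delta^2,T]$,
\[ \left\|Je^{-tL_s}J^\ast-e^{-t\Delta_\M}\right\|_{\mathcal{L}^2(\mu)\to\mathcal{L}^2(\mu)}\leq C\delta\qquad\text{and}\qquad\sup_{\ell,j}\left|e^{-t\hl_{\ell,j}}-e^{-t\lambda_{\ell,j}}\right|\leq C\delta . \]
Moreover, $|\hl_{\ell,j}-\lambda_{\ell,j}|\leq C\delta\lambda_{\ell,j}$ whenever $1/T\leq\lambda_{\ell,j}\leq\delta^2/s$.
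\item Suppose instead that $N\geq T^2R^4(\delta s)^{-4}\left(\mathcal{N}(r)+\log(1/\alpha)\right)$. Then with probability at least $1-\alpha$, for all $t\in[s/\delta^3,T]$ and all $f\colon\M\to[-1,1]$ which are $s^{-1/2}$-Lipschitz for the Euclidean distance, the function $g(i,\kappa)=f(\kappa\cdot x_i)$ satisfies
\[ \left\|Je^{-tL_s}g-e^{-t\Delta_\M}f\right\|_{\mathcal{L}^1(\mu)}\leq C\sqrt\delta . \]
\end{enumerate}
\end{theorem}

The operator $Je^{-tL_s}J^\ast$ has the kernel $\sum e^{-t\hl}J\Phi(x)\overline{J\Phi(x')}$, where the sum runs over an orthonormal basis of eigenfunctions $\Phi$ of $L_s$, with eigenvalues $\hl$. This is the Gram kernel of the empirical diffusion map, so part (a) controls eigenfunctions as well as eigenvalues.

\begin{proof}
We treat the two parts together. Step 1 couples $\M$ with $\Gamma$, and Step 2 isolates an event on which the coupling behaves well. Steps 3 and 4 compare $Q$ with $\hQ$ in both directions, following the general plan of \cite{BIK}. Steps 5 and 6 pass from forms to semigroups. Functions are taken to be real, since complexification preserves operator norms on Hilbert spaces. We write $m=m(r)$, and we set $\zeta=0$ in case (a) and $\zeta=\delta^2s^2/(TR^2)$ in case (b). Note that $s\leq\delta^2$.

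\step{1} We claim that, with probability at least $1-\alpha$ over the data, there is a $K$-invariant law $\Pi$ for a pair $\omega=(X,\Xi)\in\M\times\Gamma$ such that
\begin{equation}\label{eq:coupling}
\Xi\sim\nu,\qquad X\sim w\mu\ \text{ with }|w-1|\leq\delta,\qquad\Pi\big(\|X-\hX\|>4r\big)\leq\zeta,
\end{equation}
and with $w=1$ in case (b).

In case (a), choose a maximal family of orbits $K\cdot z_a\subseteq\M$ at mutual distances greater than $2r$. Their Voronoi cells $C_a$, with ties broken by index, are $K$-invariant and satisfy $\mathcal{T}(z_a,r)\subseteq C_a\subseteq\mathcal{T}(z_a,2r)$. There are at most $1/m$ of them. By Chernoff's inequality, except with probability $(2/m)e^{-Nm\delta^2/3}\leq\alpha$, every cell contains a fraction of the data within $\delta\mu(C_a)$ of $\mu(C_a)$. Draw $i$ uniformly, and draw $X_0$ from $\mu$ conditioned on the cell of $x_i$.

In case (b), partition $\M$ into $\mathcal{N}(r)$ invariant cells, each inside a tube of radius $r$. The total variation distance between the empirical and true cell probabilities has mean at most $\frac12\sqrt{\mathcal{N}(r)/N}$. By the bounded differences inequality, it is at most $\zeta$ except with probability $\alpha$. We can then couple a uniform index $i$ with $X_0\sim\mu$ so that $x_i$ and $X_0$ lie in the same cell except with probability $\zeta$.

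In both cases, choose $\kappa_0$ measurably to minimize $\|X_0-\kappa_0\cdot x_i\|$. Draw an independent Haar element $\kappa$, and put $X=\kappa\cdot X_0$ and $\Xi=(i,\kappa\kappa_0)$. This proves the claim. From now on the data are fixed, and $Y=\hX+\sqrt sZ$ with $Z$ independent of $\omega$.

\step{2} Let $p=\mu*\gamma$ and $\pi_y(dx)=\gamma(y-x)\mu(dx)/p(y)$. Let $\Omega_x$ be the geodesic ball of radius $2\sqrt\delta$ about $x$. We call $(x,y)\in\M\times\RD$ \textit{regular} if
\begin{enumerate}[(i)]
\item $\|y-x'\|>\|y-x\|$ for all $x'\in\M$ with $\|x'-x\|\geq\sqrt\delta$, and
\item the measure $\pi=\pi_y(\,\cdot\mid\Omega_x)$ satisfies $\Var_\pi(f)\leq(1+8\delta)s\int\|\nabla f\|^2d\pi$ for all smooth $f$.
\end{enumerate}
By Lemma~\ref{lem:regular} below, for each $x\in\M$ the pair $(x,x+\sqrt sZ)$ is regular except with probability $Ce^{-b}$.

We need two estimates on shifts of a Gaussian, neither of which involves the dimension. Both come from the identity $\int\gamma(y-x)^k\gamma(y-x')^{1-k}dy=\exp(k(k-1)\|x-x'\|^2/2s)$. First, H\"older's inequality gives the Gaussian case of Wang's Harnack inequality \cite{W}: for $\psi\geq0$ and $k\geq2$,
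\begin{equation}\label{eq:harnack}
(\psi*\gamma)(x)^k\leq e^{\|x-x'\|^2/s}\,(\psi^k*\gamma)(x').
\end{equation}
Second, let $\mathcal{C}$ be the event $\|X-\hX\|\leq4r$, on which $\|X-\hX\|^2/s\leq\delta^2/(100b)$. Put $p_0(y)=\E[\gamma(y-X)1_{\mathcal{C}}]$ and $p_1(y)=\E[\gamma(y-X)1_{\mathcal{C}^c}]$, so that $(1-\delta)p\leq p_0+p_1$ and $\int p_1\leq\zeta$. The function $(a,a')\mapsto a^k(a')^{1-k}$ is convex and homogeneous of degree one, and $\hp(y)\geq\E[\gamma(y-\hX)1_{\mathcal{C}}]$. Hence Jensen's inequality yields
\begin{equation}\label{eq:renyi}
\int(p_0/\hp)^k\,\hp\leq\exp\left(\frac{k^2\delta^2}{200b}\right),\qquad k\geq1 .
\end{equation}

Call $(\omega,y)$ \textit{good} if
\begin{equation}\label{eq:good}
\omega\in\mathcal{C},\qquad(X,y)\text{ is regular},\qquad\gamma(y-\hX)\leq e^\delta\gamma(y-X),\qquad p(y)\leq(1+6\delta)\hp(y),
\end{equation}
and \textit{bad} otherwise. Let $\theta(y)$ be the conditional probability that $(\omega,Y)$ is bad given $Y=y$. This function is $K$-invariant, and it equals $1$ where the fourth condition fails.

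Fix $\omega\in\mathcal{C}$. By \eqref{eq:harnack} with $k=2$, the second condition fails at $y=Y$ with probability at most $Ce^{-b/2}$. The third fails with probability at most $e^{-b}$, because the logarithm of $\gamma(Y-\hX)/\gamma(Y-X)$ equals $\langle Z,a\rangle+\|a\|^2/2$ for $a=(\hX-X)/\sqrt s$. If the fourth fails, then $p_0>e^{2\delta}\hp$ or $p_1>\delta\hp$. These two sets have $\hp$-measure at most $e^{-b}$ and $\zeta/\delta$, respectively, by Markov's inequality and \eqref{eq:renyi} with $k=b/\delta$. The same moment gives $\int_{\{p_0>2\hp\}}p_0\leq2e^{-b}$. Altogether,
\begin{equation}\label{eq:theta}
\int\theta\,\hp\leq C\beta\qquad\text{and}\qquad\int\theta\,p\leq C\beta,\qquad\text{where }\beta=e^{-b/2}+\frac\zeta\delta\leq\frac{2\delta s^2}{TR^2}.
\end{equation}

In case (a), symmetry turns such averages into uniform bounds. For every $x\in\M$, the vertices located in the cell of $x$ have $\nu$-measure at least $(1-\delta)m$, and each of them lies within $4r$ of the orbit of $x$. If $\psi\geq0$ is $K$-invariant, then so is $\psi*\gamma$. Integrating \eqref{eq:harnack} over these vertices therefore gives
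\begin{equation}\label{eq:tube}
\sup_{x\in\M}\,(\psi*\gamma)(x)^k\leq\frac2m\int\psi^k\,\hp,\qquad k\geq2 .
\end{equation}
We apply this to $\psi=\theta$ with $k=2$, and to $\psi=(p/\hp)^2$ with $k=b/\delta$. Since $p_1=0$ and $2/m\leq e^{b/4}$, estimates \eqref{eq:theta} and \eqref{eq:renyi} show that in case (a)
\begin{equation}\label{eq:uniform}
\sup_\M\ \theta*\gamma\leq Ce^{-b/8},\qquad\sup_\M\ (p/\hp)^2*\gamma\leq(1-\delta)^{-2}(2/m)^{\delta/b}e^{\delta/50}\leq1+C\delta .
\end{equation}

\step{3} Given $Y=y$, let $\omega$ and $\omega'=(X',\Xi')$ be independent draws from the conditional law of $\omega$. Let $\mathcal{G}$ be the event that $(\omega,y)$ and $(\omega',y)$ are both good. We claim that for smooth $f$ on $\M$,
\begin{equation}\label{eq:pair}
\tfrac12\E\left[(f(X)-f(X'))^21_{\mathcal{G}}\mid Y=y\right]\leq(1+C\delta)\,s\,\min\left\{1,\frac{p(y)}{\hp(y)}\right\}\int\|\nabla f\|^2d\pi_y .
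\end{equation}
We may assume that $\mathcal{G}$ is nonempty. Then $p(y)\leq(1+6\delta)\hp(y)$, and some pair $(x_0,y)$ is regular. If $(x,y)$ is also regular, then applying (i) to both pairs forces $\|x-x_0\|<\sqrt\delta$, so $x\in\Omega_{x_0}$. By \eqref{eq:coupling} and \eqref{eq:good}, the conditional law of $X$, restricted to the good event, is thus dominated by
\[ e^\delta(1+\delta)\frac{p(y)}{\hp(y)}\,\pi_y|_{\Omega_{x_0}}. \]
Using this for both $X$ and $X'$ and then applying (ii), we bound the left side of \eqref{eq:pair} by $(1+C\delta)s(p/\hp)^2\int\|\nabla f\|^2d\pi_y$. The claim follows.

Off $\mathcal{G}$ we use $\frac12(f(X)-f(X'))^2\leq f(X)^2+f(X')^2$. Integrating against $\hp(y)dy$ and using $\int\pi_y\,p(y)dy=\mu$, we obtain
\[ \E\Var(f(X)\mid Y)\leq(1+C\delta)sQ(f)+2\,\E\left[f(X)^2\left(1_{\{(\omega,Y)\text{ bad}\}}+\theta(Y)\right)\right]. \]
In case (a), the factor multiplying $f(X)^2$ has conditional mean given $\omega$ at most $Ce^{-b/2}+2(\theta*\gamma)(\hX)\leq Ce^{-b/8}$. In case (b), its mean is at most $C\beta$. Now put $g(\Xi)=\E[f(X)\mid\Xi]$. Since $X$ and $Y$ are independent given $\Xi$, the left side equals $\E(f(X)-g(\Xi))^2+\E\Var(g(\Xi)\mid Y)$. By Lemma~\ref{lem:form},
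\begin{equation}\label{eq:down}
\E(f(X)-g(\Xi))^2+s\hQ(g)\leq(1+C\delta)sQ(f)+\begin{cases}Ce^{-b/8}\|f\|_2^2&\text{in case (a)},\\ C\beta\|f\|_\infty^2&\text{in case (b)}.\end{cases}
\end{equation}
Smoothing by the heat flow extends this to all $f$ in the Sobolev space $H^1(\M)$.

\step{4} Apply \eqref{eq:pair} to $f=\langle\cdot,e\rangle$, where $e\in\RD$ is a unit vector. On $\mathcal{G}$, the vectors $X-X'$ and $\hX-\hX'$ differ by at most $8r\leq\delta\sqrt s$. The complement of $\mathcal{G}$ has conditional probability at most $2\theta(y)$. Consequently
\[ \Var(\langle\hX,e\rangle\mid Y=y)\leq(1+C\delta)s+R^2\theta(y). \]
Now let $g\in\mathcal{H}$ be arbitrary and put $V(y)=s^{-1}\Var(g(\Xi)\mid Y=y)$, so that $\int V\hp=\hQ(g)$. By Lemma~\ref{lem:form} and the Cauchy-Schwarz inequality,
\[ \|\nabla u_g\|^2\leq\left(1+C\delta+R^2\theta/s\right)V. \]
In case (a), a second use of Cauchy-Schwarz gives
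\[ \|\nabla Jg\|^2\leq\left(\left[\left(1+C\delta+R^2\theta/s\right)p/\hp\,\right]*\gamma\right)\cdot\left(\left[V\hp/p\right]*\gamma\right). \]
By \eqref{eq:uniform}, the first factor is at most $1+C\delta+CR^2s^{-1}e^{-b/16}\leq1+C\delta$ on $\M$. The $\mu$-integral of the second factor is $\int V\hp$. In case (b), we use instead $Q(Jg)\leq\int\|\nabla u_g\|^2p$ and $V\leq\|g\|_\infty^2/s$. At each point, either $p\leq(1+6\delta)\hp$ or $\theta=1$, so \eqref{eq:theta} applies. We conclude that
\begin{equation}\label{eq:up}
Q(Jg)\leq(1+C\delta)\hQ(g)+\begin{cases}0&\text{in case (a)},\\ CR^2s^{-2}\beta\|g\|_\infty^2&\text{in case (b)}.\end{cases}
\end{equation}
Next, for $\omega\in\mathcal{C}$, apply \eqref{eq:harnack} with $k=2$ to $\psi=|u_g-g(\Xi)|$ at the points $X$ and $\hX$. Taking expectations gives
\begin{equation}\label{eq:close}
\E(Jg(X)-g(\Xi))^2\leq2s\hQ(g)+4\zeta\|g\|_\infty^2,
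\end{equation}
where the last term is absent in case (a).

\step{5} We prove (a). The maps $\iota f=f(X)/\sqrt{w(X)}$ and $\hi g=g(\Xi)$ are $K$-equivariant isometries of $\mathcal{L}^2(\mu)$ and $\mathcal{H}$ into $\mathcal{L}^2(\Pi)$. For $t\in[s/\delta^2,T]$, put
\[ G_t=\iota(I+t\Delta_\M)^{-1}\iota^\ast,\qquad\hG_t=\hi\,(I+tL_s)^{-1}\hi^{\,\ast}. \]
For $h\in\mathcal{L}^2(\Pi)$ with $\|h\|\leq1$ we have
\begin{equation}\label{eq:variational}
\langle h,G_th\rangle=\max_{f}\left\{\|h\|^2-\|h-\iota f\|^2-tQ(f)\right\}.
\end{equation}
The maximizer is $f=(I+t\Delta_\M)^{-1}\iota^\ast h$, and it satisfies $\|f\|^2+tQ(f)\leq1$. The same statements hold for $\hG_t$, $\hi$ and $\hQ$.

For this $f$ we have $sQ(f)\leq\delta^2$, and our choice of $b$ gives $e^{-b/8}\leq\delta^2s/T$. So \eqref{eq:down} provides $g$ with $\|\iota f-\hi g\|\leq C\delta$ and $t\hQ(g)\leq tQ(f)+C\delta$. Hence $\langle h,\hG_th\rangle\geq\langle h,G_th\rangle-C\delta$. Conversely, let $g$ be the maximizer for $\hG_t$ and insert $f=Jg$ in \eqref{eq:variational}. Then \eqref{eq:up} and \eqref{eq:close} give $\langle h,G_th\rangle\geq\langle h,\hG_th\rangle-C\delta$. Therefore $\|G_t-\hG_t\|\leq C\delta$.

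Choose $\varphi\in C_c^\infty(\mathbb{R})$ with $\varphi(a)=e^{1-1/a}$ on $(0,1]$, so that $\varphi(0)=0$. Fourier inversion, together with the bound $\|e^{\mathrm{i}\tau G_t}-e^{\mathrm{i}\tau\hG_t}\|\leq|\tau|\|G_t-\hG_t\|$, shows that
\begin{equation}\label{eq:heat}
\left\|\iota e^{-t\Delta_\M}\iota^\ast-\hi\,e^{-tL_s}\hi^{\,\ast}\right\|=\|\varphi(G_t)-\varphi(\hG_t)\|\leq C\delta .
\end{equation}
Both operators commute with $K$. The min-max principle on each isotypic component of $\mathcal{L}^2(\Pi)$ gives the bound on $e^{-t\hl_{\ell,j}}-e^{-t\lambda_{\ell,j}}$, and the choice $t=1/\lambda_{\ell,j}$ gives the relative error bound. Finally, $s\hQ(e^{-tL_s/2}g)\leq(s/t)\|g\|^2\leq\delta^2\|g\|^2$. By \eqref{eq:close}, the operators $\iota Je^{-tL_s/2}$ and $\hi\,e^{-tL_s/2}$ thus differ by at most $C\delta$ in norm. Multiplying each by its adjoint and using \eqref{eq:heat} completes the proof of (a).

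\step{6} We prove (b). Now $w=1$, so $\iota^\ast$ and $\hi^{\,\ast}$ are conditional expectations. It follows that $G_\tau$ and $\hG_\tau$ are self-adjoint Markov operators, and so they are contractions of $\mathcal{L}^1(\Pi)$ and of $\mathcal{L}^\infty(\Pi)$. Let $n=\lceil\delta^{-1/2}\rceil$ and $\tau=t/n\geq s/\delta^2$. If $|h|\leq1$, both maximizers in Step 5 are bounded by $1$. The argument given there, with the bound on $\beta$ in \eqref{eq:theta}, then yields $|\langle h,(G_\tau-\hG_\tau)h\rangle|\leq C\delta$. By polarization and a telescoping sum,
\[ \|G_\tau^n-\hG_\tau^n\|_{\mathcal{L}^\infty\to\mathcal{L}^1}\leq n\|G_\tau-\hG_\tau\|_{\mathcal{L}^\infty\to\mathcal{L}^1}\leq C\sqrt\delta . \]
Since $|(1+a/n)^{-n}-e^{-a}|\leq C/n$ for $a\geq0$, the same bound holds for $\iota e^{-t\Delta_\M}\iota^\ast-\hi\,e^{-tL_s}\hi^{\,\ast}$. We apply this operator to $f(X)$. Because $\E|f(X)-g(\Xi)|\leq4r/\sqrt s+2\zeta\leq C\delta$, we get
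\[ \E\left|(e^{-t\Delta_\M}f)(X)-(e^{-tL_s}g)(\Xi)\right|\leq C\sqrt\delta . \]
By \eqref{eq:close}, replacing $(e^{-tL_s}g)(\Xi)$ with $(Je^{-tL_s}g)(X)$ costs at most $(2s/t+4\zeta)^{1/2}\leq C\delta$. This proves (b).
\end{proof}

\begin{corollary}\label{cor:main}
Fix $q$, $A$ and $\delta>0$. There are constants $c',C'$ depending only on these numbers such that the following hold for $d\geq C'$, $(\M,K)\in\mathfrak{M}(d,q,A)$ and $s=c'/(d\log d)$, each with probability at least $1-1/d$.
\begin{enumerate}[(a)]
\item If $(\M,K)$ is balanced and $N\geq C'd^{q/2}(\log d)^{q+1}$, then $|\hl_{\ell,j}-\lambda_{\ell,j}|\leq\delta\lambda_{\ell,j}$ whenever $d^{-A}\leq\lambda_{\ell,j}\leq d$, and $\|Je^{-tL_s}J^\ast-e^{-t\Delta_\M}\|\leq\delta$ for $1/d\leq t\leq d^A$.
\item If $N\geq C'R^4d^{q/2+4}(\log d)^{q+4}$, then $\|Je^{-tL_s}g-e^{-t\Delta_\M}f\|_{\mathcal{L}^1(\mu)}\leq\delta$ for $1/d\leq t\leq1$ and all $\sqrt d$-Lipschitz $f\colon\M\to[-1,1]$, where $g(i,\kappa)=f(\kappa\cdot x_i)$.
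\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with a smaller $\delta$, with $\alpha=1/d$, with $b$ a large multiple of $\log d$, and with $T=d^A$ or $T=1$, respectively. Then $r$ is of order $d^{-1/2}/\log d$.
\end{proof}

It remains to prove the lemma used in Step 2. This is the only place where the curvature of $\M$ matters.

\begin{lemma}\label{lem:regular}
Under \eqref{eq:bandwidth}, for every $x\in\M$ the pair $(x,x+\sqrt sZ)$ is regular with probability at least $1-Ce^{-b}$.
\end{lemma}
\begin{proof}
Put $\xi=\sqrt sZ$ and $y=x+\xi$. We use the following consequence of Dudley's entropy bound and Gaussian concentration \cite{Ve}. If $\Phi$ is a $\Lambda$-Lipschitz map from a subset of the ball of radius $2$ in $\mathbb{R}^n$ to $\RD$, and $\|\Phi\|\leq a$, then except with probability $e^{-b}$,
\begin{equation}\label{eq:dudley}
\sup|\langle\xi,\Phi\rangle|\leq Ca\sqrt{s\left(n\log(2+\Lambda/a)+b\right)} .
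\end{equation}

For (i), let $\Phi(x')=(x'-x)/\|x'-x\|^2$. On the set $\|x'-x\|\geq\sqrt\delta$, this map is bounded by $\delta^{-1/2}$ and is $\delta^{-1}$-Lipschitz. Cover $\M$ by at most $e^H$ graphs \eqref{eq:graph}, and apply \eqref{eq:dudley} in each one with $b+H$ in place of $b$. By \eqref{eq:bandwidth}, we get $\sup|\langle\xi,\Phi\rangle|<1/2$ except with probability $e^{-b}$. Then (i) follows from the identity
\[ \|y-x'\|^2-\|y-x\|^2=\|x'-x\|^2\left(1-2\langle\xi,\Phi(x')\rangle\right). \]

For (ii), write the points of $\Omega_x$ as $x'=x+u+F(u)$ with $\|u\|\leq1/8$. The reach gives no modulus of continuity for $D^2F$, so we first smooth $F$. Let $\overline F(u)$ be the average of $F$ over the ball of radius $s$ about $u$. Then $F-\overline F$ is $2$-Lipschitz and bounded by $s$. Moreover, $\|D\overline F\|\leq1$ and $\|D^2\overline F\|\leq C$. The uniform measures on two balls of radius $s$ with centers $u,u'$ are within $d\|u-u'\|/s$ in total variation, so $D^2\overline F$ has Lipschitz constant at most $Cd/s\leq C/s^2$. Apply \eqref{eq:dudley} to the three maps
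\[ u\mapsto F(u)-\overline F(u),\qquad(u,v)\mapsto v+D\overline F(u)v,\qquad(u,v)\mapsto D^2\overline F(u)(v,v), \]
where $v$ is a unit vector in $T_x\M$. Except with probability $3e^{-b}$, the function $V(u)=\langle\xi,u+\overline F(u)\rangle$ satisfies
\[ |\langle\xi,x'-x\rangle-V(u)|\leq\delta s,\qquad\|DV\|+\|D^2V\|\leq\delta . \]
Up to normalization and a factor between $e^{-\delta}$ and $e^\delta$, the density of $\pi_y$ on $\Omega_x$ is then $e^{-U/s}$, where $U(x')=\frac12\|x'-x\|^2-V(u)$. Since $u$ is an orthogonal projection of $x'-x$, every unit vector $v\in T_{x'}\M$ satisfies
\[ \operatorname{Hess}_\M U(v,v)\geq1+\langle x'-x,\mathrm{II}_{x'}(v,v)\rangle-\|D^2V\|-\|DV\|\geq1-3\delta . \]
Here we used \eqref{eq:reach} at $x'$ and $\|x'-x\|^2\leq4\delta$. Since $\operatorname{Ric}\geq-2d$ and $2ds\leq\delta$, we obtain $\operatorname{Ric}+\operatorname{Hess}_\M(U/s)\geq(1-4\delta)/s$ on the convex domain $\Omega_x$. The Bakry-\'Emery criterion for domains with convex boundary \cite{KM} says that $e^{-U/s}$ then has Poincar\'e constant at most $s/(1-4\delta)$. Changing the density by a factor between $e^{-\delta}$ and $e^\delta$ multiplies this constant by at most $e^{2\delta}$, which gives (ii).
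\end{proof}

\section{Lower bounds on the number of samples}\label{sec:lower}
In this section, constants may depend on $q$. The scale $d^{-1/2}$ has a simple origin. Bounded curvature allows the radius of the orbits to change by $r^2$ over a distance $r$ in the orbit space, and this can change their volume by a factor of about $e^{dr^2}$. We use this effect to show that the exponent in Corollary~\ref{cor:main}(a) is optimal and that balance cannot be dropped.

\begin{theorem}\label{thm:lower}
For each $q\geq1$ there is $A$ such that, for all large $d$, the following hold with $K=\operatorname{SO}(d-q+1)$ acting on the last $d-q+1$ coordinates of $\mathbb{R}^{d+2}$.
\begin{enumerate}[(a)]
\item Let $q\geq3$ and $N\leq cd^{q/2}(\log d)^{-q}$. For every estimator there is a connected balanced member of $\mathfrak{M}(d,q,A)$, with $\lambda_{0,1}\in[d^{-A},1]$, on which the estimator misses $\lambda_{0,1}$ by more than a factor of $2$ with probability at least $1/3$.
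\item There are two connected members of $\mathfrak{M}(d,q,A)$, one with $\lambda_{0,1}\geq c$ and one with $\lambda_{0,1}\leq e^{-cd}$, whose uniform measures are within $e^{-cd}$ in total variation.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=d-q$. For a smooth function $U$ on $S^q$ with $\|U\|_{C^2}\leq k$, put $a=e^{U/k}$ and
\[ \M_U=\{(z,a(z)\omega):z\in S^q,\ \omega\in S^k\}. \]
This is the image of $S^q\times S^k$, which has reach $1$, under a map that is bi-Lipschitz and extends to the convex hull with bounded first and second derivatives. These bounds do not depend on $k$. So $\M_U$ satisfies \eqref{eq:reach} with $C$ in place of $1/2$, and after a dilation by a constant it has reach at least $1$, $R\leq C$ and $H\leq Cd$. We suppress the dilation, which only rescales eigenvalues by a constant.

The distance between the orbits over $z$ and $z'$ is comparable to $\|z-z'\|$, so $\M_U\in\mathfrak{M}(d,q,A)$. The volume measure projects to a multiple of $e^U(1+\|\nabla a\|^2)^{1/2}dz$. Hence $\lambda_{0,1}(\M_U)$ is within constant factors of
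\[ \lambda(U)=\inf_f\frac{\int\|\nabla f\|^2e^Udz}{\min_{\tau\in\mathbb{R}}\int(f-\tau)^2e^Udz}. \]
Fix a smooth $\chi\colon\mathbb{R}\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\step{1} For (a), we put a fixed fraction of the volume in a small trap and hide the width of its exit. Let $|z|$ be the geodesic distance to a pole, and let $B_\rho=\{|z|\leq\rho\}$. Let $\Lambda\geq2$ be a large constant; only constants written $C_\Lambda$ depend on it. Put $U_\ast=(q-2)\log\Lambda$ and
\[ U_0=q\log(1/\rho)\,\chi(|z|/\rho),\qquad U_1=U_0+U_\ast\,\chi\big(|z|/(\Lambda\rho)\big)\,\chi(U_0/U_\ast). \]
Both functions have $C^2$ norm at most $C_\Lambda\rho^{-2}\log^2(1/\rho)$. This is at most $k$ if we take $\rho$ to be a sufficiently large multiple of $k^{-1/2}\log k$, depending on $\Lambda$.

For large $k$ we have $1\leq e^{U_i}\leq\rho^{-q}$ and $\int e^{U_i}dz\leq C$, so both manifolds are balanced. They coincide except over $B_{2\Lambda\rho}\cap\{U_0\leq2U_\ast\}$, where $U_0,U_1\leq3U_\ast$. Thus their uniform measures are within $C_\Lambda\rho^q$ in total variation. The test function $\chi(|z|/(2\rho))$ gives $\lambda(U_0)\leq C\rho^{q-2}$ and $\lambda(U_1)\leq C_\Lambda\rho^{q-2}$. Comparison with the round sphere gives $\lambda(U_i)\geq c\rho^q$. So both eigenvalues lie in $[d^{-A},1]$.

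We now improve the lower bound on $\lambda(U_1)$. Let $\int f\,dz=0$ and $\mathcal{E}=\int\|\nabla f\|^2e^{U_1}dz$. The Sobolev inequality on $S^q$ gives $\|f\|_{2q/(q-2)}^2\leq C\mathcal{E}$, so the mean $\overline f$ of $f$ over $B_{\Lambda\rho}$ satisfies $\overline f^{\,2}\leq C(\Lambda\rho)^{2-q}\mathcal{E}$. On $B_{\Lambda\rho}$ we have $e^{U_1}\geq\Lambda^{q-2}$. H\"older's inequality and the scale-invariant Sobolev-Poincar\'e inequality on this ball therefore give
\[ \rho^{-q}\int_{B_{2\rho}}(f-\overline f)^2dz\leq C\rho^{2-q}\int_{B_{\Lambda\rho}}\|\nabla f\|^2dz\leq C(\Lambda\rho)^{2-q}\mathcal{E}. \]
Outside $B_{2\rho}$ we have $e^{U_1}\leq\Lambda^{q-2}$. It follows that $\int f^2e^{U_1}dz\leq C((\Lambda\rho)^{2-q}+\Lambda^{q-2})\mathcal{E}$, so $\lambda(U_1)\geq c(\Lambda\rho)^{q-2}$ for large $k$.

Choose $\Lambda$ so that $\lambda_{0,1}(\M_{U_1})>4\lambda_{0,1}(\M_{U_0})$. If $C_\Lambda\rho^qN\leq1/3$, the two laws of the data are within $1/3$ in total variation. No number is within a factor of $2$ of both eigenvalues, so the two failure probabilities sum to at least $2/3$.

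\step{2} For (b), let $z_1$ be the first coordinate of $z$, let $n=ck$ with $c$ small, and take
\[ U_0=nz_1,\qquad U_1=U_0+\tfrac n2\chi(10(1+z_1)). \]
The two manifolds differ only over $\{z_1\leq-0.8\}$, which has probability at most $Ce^{-0.3n}$ in each. A test function equal to $1$ on this set and to $0$ on $\{z_1\geq-0.7\}$ gives $\lambda(U_1)\leq Ce^{-0.2n}$. On the other hand, expanding $\int\|\nabla f+f\nabla z_1\|^2e^{U_0}dz\geq0$ and integrating by parts yields
\[ \int\|\nabla f\|^2e^{U_0}dz\geq\int\left((n-1)(1-z_1^2)-qz_1\right)f^2e^{U_0}dz . \]
For large $k$, the factor in parentheses is at least $1/2$ outside the cap $\{z_1>1/2\}$, and at least $-q$ inside it. The cap is convex and $\operatorname{Hess}(-U_0)\geq n/2$ there, so the restriction of $e^{U_0}dz$ to the cap has Poincar\'e constant at most $2/n$. Subtracting from $f$ its weighted mean over the cap, we conclude that $\lambda(U_0)\geq c$.
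\end{proof}

Next we show that the change of normalization in Section~\ref{sec:laplacian} was needed. On invariant functions, the operator $L_N$ of \cite{HK} is the $N\times N$ matrix $I-D^{-1}\widehat W$, where $\widehat W_{ij}=\int_KW_{ij}(\mathrm{Id},\kappa)d\kappa$. Let $\eta_0(\varepsilon)\leq\eta_1(\varepsilon)\leq\cdots$ be its eigenvalues multiplied by $4/\varepsilon$, continued by $+\infty$.

\begin{theorem}\label{thm:classical}
For each $q\geq1$ there is $A$ such that, for all large $d$ with $d-q$ even, some balanced member of $\mathfrak{M}(d,q,A)$ has the following property. If $N\leq c(d/\log d)^q$, then with probability at least $1/2$, for every $\varepsilon>0$ there is $j$ with $c\leq\lambda_{0,j}\leq d$ and $\eta_j(\varepsilon)\notin[\lambda_{0,j}/2,2\lambda_{0,j}]$.
\end{theorem}
\begin{proof}
Write $d=q+2k$. Fix a smooth $v\colon S^q\to[0,1/2]$ with $v=1/2$ where $|z_1|\leq1/4$ and $v=0$ where $|z_1|\geq1/2$. Let $K=\operatorname{SO}(k+1)^2$ act on
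\[ \M=\{(z,e^{v(z)}\omega,e^{-v(z)}\omega'):z\in S^q,\ \omega,\omega'\in S^k\}. \]
As before, we suppress a constant dilation. All orbits have the same volume. So $\M$ is balanced, and the numbers $\lambda_{0,j}$ are the Laplace eigenvalues of the fixed manifold $\{(z,e^{v(z)},e^{-v(z)})\}$. In particular, $\lambda_{0,1}$ is a positive constant, and by Weyl's law some $\lambda_{0,j}$ lies in $[d/2,d]$. Its index tends to infinity with $d$, so we may assume that $N$ exceeds any given constant.

Let $z^{(i)}$ be the base point of $x_i$, and let $v_i=v(z^{(i)})$. For independent uniform $\omega,\widetilde\omega\in S^k$, the variable $S=\|\omega-\widetilde\omega\|^2/4$ has law $\operatorname{Beta}(k/2,k/2)$. Put $h(\tau)=\log\E\exp(-4e^\tau S/\varepsilon)$. Since $\|a\omega-\widetilde a\widetilde\omega\|^2=(a-\widetilde a)^2+4a\widetilde aS$, we have
\[ \widehat W_{ij}\leq\exp\left(-\|z^{(i)}-z^{(j)}\|^2/\varepsilon+h(v_i+v_j)+h(-v_i-v_j)\right), \]
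with equality when $i=j$. Dividing all weights by $e^{2h(0)}$ does not change $D^{-1}\widehat W$. After doing so, Lemma~\ref{lem:concave} below gives
\[ \widehat W_{ij}\leq\exp\left(-\|z^{(i)}-z^{(j)}\|^2/\varepsilon-c\Theta(v_i+v_j)^2\right),\qquad\Theta=\min\{1/\varepsilon,\varepsilon k^2\}, \]
and $\widehat W_{ii}=1$ when $v_i=0$. Suppose the indices are split into two parts, each containing an index with $v_i=0$. Both parts have total degree at least $1$, so testing with an indicator function shows that $\eta_1(\varepsilon)$ is at most $8/\varepsilon$ times the weight of the cut.

The base points have a density bounded above and below. Hence, with probability at least $1/2$, both caps $\{\pm z_1\geq1/2\}$ contain a base point, and the first base point to fall in the upper cap is at distance at least $c_1N^{-1/q}$ from all the others. We work on this event and distinguish three ranges of $\varepsilon$, with $C_1$ a large constant.

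If $\varepsilon\geq k^{-1/2}$, every finite $\eta_j(\varepsilon)$ is at most $8\sqrt k$, so the eigenvalue of order $d$ is missed.

If $C_1k^{-2}\log k\leq\varepsilon\leq k^{-1/2}$, split the indices by the sign of $z_1$. An edge of the cut either has length at least $1/2$ or has an endpoint with $v=1/2$. Thus $\eta_1(\varepsilon)\leq8k^2N^2e^{-c\Theta}$. Since $\Theta\geq C_1\log k$, this tends to zero.

If $\varepsilon\leq C_1k^{-2}\log k$, split off the isolated point. This gives $\eta_1(\varepsilon)\leq8N\varepsilon^{-1}\exp(-c_1^2N^{-2/q}/\varepsilon)$. When $N\leq c(d/\log d)^q$ with $c$ small, this bound is increasing in $\varepsilon$ on the range considered, and its value at the endpoint tends to zero. In the last two ranges, then, $\lambda_{0,1}$ is missed.
\end{proof}

\begin{lemma}\label{lem:concave}
For $k\geq4$ and $|\tau|\leq1$, we have $h''(\tau)\leq-c\min\{1/\varepsilon,\varepsilon k^2\}$.
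\end{lemma}
\begin{proof}
Put $a=4e^\tau/\varepsilon$, and give $S$ the density proportional to $e^{-aS}(S(1-S))^{k/2-1}$. Then $h''=-a\E S+a^2\Var S$. The variable $\log S$ has a density $e^{-\Psi}$ with
\[ \Psi''=aS+(k/2-1)S/(1-S)^2\geq(a+k/4)S. \]
The Brascamp-Lieb variance inequality \cite{BL} gives $\Var S\leq\E[S^2/\Psi'']\leq\E S/(a+k/4)$. Integration by parts gives $\frac k2\E[1-2S]=a\E[S(1-S)]\leq a\E S$, so $\E S\geq k/(2k+2a)$. Together these yield $h''\leq-cak^2/(a+k)^2$, which implies the claim.
\end{proof}

\section{A lower bound on the running time}\label{sec:hardness}
We use the following form of the learning with errors (LWE) assumption. Fix an integer $a\geq1$, let $n=k^3$, and let $p$ be the least prime exceeding $k^a$. Let $B\in\{0,\dots,p-1\}^{n\times k}$ and $\xi\in\{0,\dots,p-1\}^k$ be uniform. Let $e\in\mathbb{Z}^n$ have independent entries, each a rounded centered Gaussian of standard deviation $\sqrt k$. The assumption is that, for every $a$, no randomized polynomial-time algorithm distinguishes $(B,B\xi+e\bmod p)$ from a uniform pair with constant advantage for all large $k$. Regev \cite{R} proved that such a distinguisher would give a polynomial-time quantum algorithm approximating the length of the shortest vector of every lattice within a polynomial factor.

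Now consider the following \textit{spectral gap problem}. The input is an integer matrix listing the weights of a diagonal torus action, together with access to the binary digits of independent uniform samples from an invariant manifold $\M$. It is promised that the image torus $K$ acts freely on $\M$, that $d=\dim(K)+1$, and that
\begin{equation}\label{eq:promise}
\operatorname{reach}(\M)\geq1,\qquad R\leq d^2,\qquad H\leq d^2,\qquad m(r)\geq r/d^2\quad(0<r\leq1).
\end{equation}
The task is to decide whether $\lambda_{0,1}=0$ or $\lambda_{0,1}\geq d^{-4}$, given that one of these holds, with success probability at least $2/3$.

\begin{theorem}\label{thm:lwe}
For large $d$, the spectral gap problem can be solved from $d^4$ samples. Under the LWE assumption, no randomized algorithm solves it in time polynomial in the bit length of the weight matrix.
\end{theorem}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:main}(a) with $\delta$ a small constant, $t=T=d^4$, $s$ of order $d^{-2}$ and $b$ of order $\log d$. For the second, we encrypt a bit as in \cite{R} and build a manifold which is connected exactly when the bit is $1$.

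\step{1} Let $\mathbb{T}=\mathbb{R}^n/\mathbb{Z}^n$, and let $K\subseteq\mathbb{T}$ be the image of $V=B\mathbb{R}^k$. Put $w=(\frac12,\dots,\frac12)$ and $K^+=K\cup(K+w)$. Given a pair $(B,\mathbf{b})$, draw a uniform bit $\sigma$ and compute
\[ v=\frac1p\Big(\big(\mathbf{b}+\sigma\lfloor p/2\rfloor(1,\dots,1)\big)\bmod p\Big)\in[0,1)^n . \]
Suppose that $\mathbf{b}=B\xi+e\bmod p$. With probability $1-o(1)$, we have $\|e\|_\infty\leq k$ and the conclusion of Lemma~\ref{lem:separation} below holds. There is then a vector $e'$ with $\|e'\|\leq\eta:=k^3/p$ such that $v-e'\in K+\sigma w$ in $\mathbb{T}$. We take $a>3$, so that $\eta\to0$.

Let $\Lambda=\lceil\sqrt n\rceil$. Choose a smooth $\psi$ on $[0,\Lambda]$ which vanishes on $[0,\Lambda-\sqrt\eta]$, equals $1$ near $\Lambda$, and satisfies $|\psi'|\leq C/\sqrt\eta$ and $|\psi''|\leq C/\eta$. Define $u(t)=tv/\Lambda-\psi(t)e'$, and extend it to $\mathbb{R}$ by $u(t+\Lambda)=u(t)+v-e'$. Then $u$ is smooth, with $\|u'\|\leq2$ and $\|u''\|\leq C$. Since $v-e'\in K^+$, the set
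\[ \M=\{(t,u(t)+\kappa):t\in\mathbb{R},\ \kappa\in K^+\}\subseteq(\mathbb{R}/\Lambda\mathbb{Z})\times\mathbb{T} \]
is a closed manifold of dimension $d=k+1$ on which $K$ acts freely. We embed the ambient flat torus isometrically in $\mathbb{C}^{n+1}$ as a product of round circles. The action becomes diagonal, with weight zero on the first coordinate and the rows of $B$ as the other weights.

\step{2} We verify the promise. Let $(\tau,y)$ be the flat displacement between two points of $\M$ at flat distance at most $c$, the first of which lies over $t$. The vector $y-u(t+\tau)+u(t)$ has norm less than $1/2$ and represents an element of $K^+$. By Lemma~\ref{lem:separation}, it lies in $V$. Hence $(\tau,y)$ is within $C\tau^2$ of the tangent space, which is spanned by $(1,u'(t))$ and $\{0\}\times V$. The embedding in $\mathbb{C}^{n+1}$ has second derivative at most $2\pi$, and it shrinks distances by a factor of at most $\pi/2$. So \eqref{eq:reach} holds with $C$ in place of $1/2$ for nearby points, and it does so trivially for distant ones. After a dilation by a universal constant, the reach is at least $1$.

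The diameter is at most $C\sqrt n$. Parametrizing $K$ by $\vartheta\mapsto B\vartheta$ on the unit cube shows that $H\leq Ck\log(pn)$. The orbit space has total length comparable to $\Lambda$, and it consists of two circles if $\sigma=0$ and of one circle if $\sigma=1$. All orbits have equal volume, so $m(r)\geq cr/\Lambda$ and the invariant spectrum is that of the orbit space. Thus $\lambda_{0,1}=0$ if $\sigma=0$, and $\lambda_{0,1}\geq c/n$ if $\sigma=1$. As $n=k^3$, all the promises hold for large $k$.

\step{3} We do not know $e'$, but we can sample from $\M$ approximately. Draw $t$ uniformly from $[0,\Lambda)$ and $\kappa$ uniformly from $K^+$, and output the image of $(t,tv/\Lambda+\kappa)$. Conditioned on $t\leq\Lambda-\sqrt\eta$, this law and $\mu$ agree. Both give the remaining interval probability at most $C\sqrt\eta$, so they are within $C\sqrt\eta$ in total variation. Polynomially many digits of such a sample can be generated in polynomial time with negligible error.

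Suppose that a polynomial-time algorithm solves the spectral gap problem. For large $k$, the weight matrix has bit length at most $k^5$. So the running time is at most $k^{a_0}$, with $a_0$ independent of $a$. Choose $a>2a_0+3$, so that $k^{a_0}\sqrt\eta\to0$, and run the algorithm for $k^{a_0}$ steps on the simulated samples. If $(B,\mathbf{b})$ is an LWE pair, its answer reveals $\sigma$ with probability at least $2/3-o(1)$. If $(B,\mathbf{b})$ is uniform, then $(B,v)$ is independent of $\sigma$, and this probability is at most $1/2$. This contradicts the LWE assumption.
\end{proof}

\begin{lemma}\label{lem:separation}
With probability $1-o(1)$, the matrix $B$ has rank $k$, we have $w\notin K$, and every vector of norm less than $1/2$ which represents an element of $K^+$ lies in $V$.
\end{lemma}
\begin{proof}
Let $\mathcal{S}=\{\vartheta\in[-\frac12,\frac12]^k:\|\vartheta\|_\infty\geq1/(4pk)\}$. Fix $\vartheta\in\mathcal{S}$, an index $l$ with $|\vartheta_l|\geq1/(4pk)$, and $w'\in\{0,w\}$. The integer $j=\lfloor\min\{p/2,1/(2|\vartheta_l|)\}\rfloor$ satisfies $1/(16k)\leq j|\vartheta_l|\leq1/2$. Condition on all entries of a row of $B$ except the $l$-th. Two values of this entry which differ by $j$ cannot both put the corresponding coordinate of $B\vartheta+w'$ at distance less than $1/(32k)$ from $\mathbb{Z}$. There are at least $p/2$ such pairs of values, and each value belongs to at most two of them. So this coordinate is at distance at least $1/(32k)$ from $\mathbb{Z}$ with probability at least $1/4$. By Hoeffding's inequality, this happens for at least $n/8$ coordinates, except with probability $e^{-n/32}$.

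Take a union bound over a net of $\mathcal{S}$ with mesh $1/(64pk^2)$ in the maximum norm and with at most $(Cpk^2)^k$ points. Moving to the nearest net point changes each coordinate of $B\vartheta$ by at most $1/(64k)$. Hence, with probability $1-o(1)$,
\[ \operatorname{dist}(B\vartheta+w',\mathbb{Z}^n)\geq\frac{\sqrt{n/8}}{64k}\geq1\qquad\text{for all }\vartheta\in\mathcal{S}\text{ and }w'\in\{0,w\}. \]
In particular, $B$ has trivial kernel. For the remaining $\vartheta$ in the cube, all coordinates of $B\vartheta$ lie in $(-\frac14,\frac14)$. Then $B\vartheta+w$ is at distance at least $\sqrt n/4$ from $\mathbb{Z}^n$, and the only vector congruent to $B\vartheta$ which can have norm less than $1/2$ is $B\vartheta$ itself. The lemma follows.
\end{proof}

\section{Concluding remarks}
For orbit spaces of fixed dimension $q\geq3$, we have determined the number of samples needed to learn the Laplace-Beltrami spectrum of a balanced $K$-invariant manifold. At fixed accuracy it is $d^{q/2}$, up to logarithmic factors, uniformly over compact Lie groups. The denoising graph Laplacian attains this bound by Corollary~\ref{cor:main}, and the degree-normalized one does not by Theorem~\ref{thm:classical}. Theorem~\ref{thm:lwe} bears on the computational question raised in \cite{HK}. If LWE is hard, then no implementation can be efficient for all compact groups, and the obstruction is present even when every $\dim E_\ell$ equals $1$. In our construction, the difficulty lies in telling whether two orbits are close.

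Some questions remain open. First, we have no matching minimax lower bound for $q=1,2$, and the examples of Section~\ref{sec:lower} use actions which are not free. Second, we have not optimized the dependence on $\delta$, nor the exponent $q/2+4$ in Corollary~\ref{cor:main}(b). Third, a step of the denoising walk uses no representation theory: it only requires a sample from the density proportional to $\exp(-\|y-\kappa\cdot x_j\|^2/2s)$ on $\Gamma$. It would be useful to know whether an efficient procedure for aligning two points under $K$ always suffices to make the guarantees of Theorem~\ref{thm:main} algorithmic.

\end{document}
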